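# Breaking Ties by Playoff: Deterministic Reductions from Ranking to Classification with Factor Below Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordering items by their number of wins under a pairwise classifier turns classification regret $r$ into AUC regret at most $2r$. No deterministic ordering rule does better when the classifier is trained equally on all pairs. We ask what happens when the tournament has several rounds and each round is trained on the games it actually plays, with no increase in the total importance of the examples.

We give a deterministic, polynomial-time reduction with factor $5/3+o(1)$ on $n$ items, for arbitrary dependence between examples. Its main step is a playoff between nearly tied items. Factor $5/3+\epsilon$ needs only $O(\epsilon^{-2}n\log^3 n)$ classifier calls. Conversely, no number of rounds gives a factor below $3/2-o(1)$ if the games that an item plays within one round have equal weights. Without that condition we prove a lower bound of $1.21-o(1)$.

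## 1 Introduction

**Problems.** A bipartite ranker receives $n$ items with hidden binary labels and should put the 0s ahead of the 1s. Its AUC loss is the fraction of mixed pairs, meaning pairs with different labels, that it misorders. The reduction of [Anon, BBB+08] trains a classifier on all mixed pairs, lets it judge a round robin, and sorts by wins. This at most doubles the regret.

**A Question About Ties.** Ties are enough to force the factor 2. If the classifier creates a 3-cycle, the item placed first may be the only 1. The ordering then makes two mistakes where the classifier made one. Ailon and Mohri [AM08] showed that 2 is optimal for deterministic rules, and that randomized QuickSort achieves 1 in expectation.

The algorithm of [Anon] settles ties by lot. A tournament organizer would call a playoff. *Can a playoff, judged by an equally unreliable classifier, reduce the factor?*

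**Difficulties.**

1. Extra games are not free. Each training set has one unit of importance, so weight given to a playoff is taken from the round robin.
2. Games between items with equal labels are never charged. An adversarial classifier can use them to steer the later pairings.
3. Near-ties are as harmful as exact ties, and they can overlap at every scale.
4. The guarantee must be multiplicative. Zero classification regret must give zero AUC regret.

**Our Approach.** Suppose the round robin ends with everybody tied. Pair the items arbitrarily, and let game $j$ decide who is $j$-th from the top and who is $j$-th from the bottom. Count this game as $(n+1-2j)/2$ ordinary games, which is the distance it moves its players from the middle.

Each item's final position is then its round-robin score plus its gain or loss in the playoff. It follows that the ordering makes no more mistakes than the weighted mistakes of the classifier. If $k$ items have label 1, the mixed playoff games weigh at most $k(n-k)/2$, half as much as the mixed games of the round robin. So a complete tie costs a factor of only $3/2$. We show that a suitable playoff achieves $5/3+o(1)$ for every score vector.

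**Organization.** Section 2 defines reductions with several rounds. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 removes the round robin. Section 6 discusses earlier work.

## 2 Formal Setup

An AUC problem is an arbitrary distribution $D$ over sequences of $n$ labeled examples. We write $Q$ for the unlabeled sequence, identify its items with $[n]$, and let $S\subseteq[n]$ be the set of items with label 1. Throughout, $k=|S|$.

**Orderings and scores.** An ordering $\pi$ assigns the items distinct positions in $\{\frac12,\frac32,\dots,n-\frac12\}$, with higher positions preferred. For $v\in\mathbb R^n$ put
$$v(S)=\sum_{i\in S}v_i,\qquad L_v(S)=v(S)-\frac{k^2}{2},\qquad G_v(x)=\sum_i(x-v_i)_+ .$$
For an ordering, $L_\pi(S)$ counts the misordered mixed pairs. The AUC loss is $L_\pi(S)/(k(n-k))$, taken to be zero when there are no mixed pairs.

Let $P$ be the set of vectors $v$ with $v([n])=n^2/2$ and $L_v(S)\ge0$ for all $S$. We have $G_v(x)=\max_S(x|S|-v(S))$. Hence $v\in P$ implies $G_v(x)\le x^2/2$ for all $x\geq 0$. Conversely, if $v([n])=n^2/2$ and this inequality holds at $x=0,1,\dots,n$, then $v\in P$.

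**Rounds.** A *round* is a set of games between distinct pairs of items, each game with a positive *stake*. The games and stakes of round $t$ are a deterministic function of the earlier results. A classifier $c_t$, called once per game, names the winners. After a fixed number of rounds the reduction outputs an ordering.

For a set $H$ of decided games, let $L_H(S)$ be the total stake of the games won by a member of $S$ against a non-member. The total stake of the mixed games is $\mathrm{cut}_H(S)=L_H(S)+L_H(S^c)$. Each round has a fixed *price* $\alpha_t>0$ such that its games $H_t$ satisfy
$$\mathrm{cut}_{H_t}(S)\le\alpha_t\,k(n-k)\qquad\text{for all }S\text{ and all earlier results.}$$
A round robin with unit stakes has price 1. If each item has total stake at most $b$, then price $2b/n$ suffices.

> **Algorithm 1** ROUND-TRAIN (labeled sets, binary learner $A$)
>
> For $t=1,2,\dots$:
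> 1. On each labeled set, play the earlier rounds using $c_1,\dots,c_{t-1}$, and compute the games of round $t$.
> 2. Turn each mixed game of stake $w$ into a binary example with importance $w/(\alpha_t k(n-k))$.
> 3. Let $c_t$ be the output of $A$ on these examples.

Each labeled set contributes total importance at most 1 to each classifier. For a single round robin, this is the normalization of AUC-TRAIN in [Anon].

**Regret.** As in the proof in [Anon], we condition on $Q$ and measure regrets against the best decisions for $Q$. These are the regrets called $R'$ in [AM08]. For IID data they are the usual Bayes regrets.

Let $r_t$ be the importance-weighted regret of $c_t$, summed over the examples from one set and averaged over $D$. Put
$$\alpha=\sum_t\alpha_t,\qquad r=\sum_t\frac{\alpha_t}{\alpha}\,r_t .$$
Thus $r$ is the regret on a single binary problem that has $t$ as a feature and total importance at most 1 per set. The reduction has *factor* $\alpha$ if $r_{\rm AUC}\le\alpha r$ for all $D$ and all classifiers.

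**Lemma 2.1.** *A reduction has factor $\sum_t\alpha_t$ if and only if, for all results of the games, its output $\pi$ satisfies*
$$L_\pi(S)\le\sum_tL_{H_t}(S)\qquad\text{for all }S.\tag{1}$$

**Proof.** Fix $Q$. This fixes all games and results. Let $\eta_i=\mathbf E[\,I(i\in S)/(k(n-k))\mid Q\,]$, where sets without mixed pairs contribute zero. The expected costs of preferring $i$ to $j$ and of preferring $j$ to $i$ differ by $\eta_i-\eta_j$. So the first decision has regret $(\eta_i-\eta_j)_+$, and sorting by $\eta$ is optimal on every pair at once. With $S_\theta=\{i:\eta_i>\theta\}$, we get, conditionally on $Q$,
$$r_{\rm AUC}=\int L_\pi(S_\theta)\,d\theta,\qquad \alpha_tr_t=\int L_{H_t}(S_\theta)\,d\theta .$$
This proves sufficiency. For necessity, let $D$ be a point mass on distinct instances labeled by $S$. Regrets then equal losses, and classifiers can produce any sequence of results. ∎

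Scaling the stakes and price of a round by the same constant leaves its training examples unchanged. Hence an inequality $L_\pi\le\sum_t b_tL_{H_t}$ gives a reduction with factor $\sum_t b_t\alpha_t$.

## 3 Ordering by Playoff: Regret Transform

> **Algorithm 2** PLAYOFF (unlabeled set $Q$, classifiers $c_1,\dots,c_4$)
>
> 1. Play a round robin with unit stakes. Let $d_i$ be $\frac12$ plus the number of wins of $i$.
> 2. Play the matching that Lemma 3.1 assigns to $d$. Add each stake to the winner's score and subtract it from the loser's. Sort by the new scores $z$, obtaining $\sigma$.
> 3. Cut the ordering at the multiples of an even integer $B=\Theta(n^{11/12})$. Reorder each block by wins in a round robin within that block.
> 4. Repeat step 3, cutting at the odd multiples of $B/2$. Output the result $\pi$.
>
> All remaining ties are broken by index.

**Theorem 1.** *PLAYOFF is deterministic and runs in polynomial time. With its four rounds scaled as in the proof below, for all joint distributions $D$ and all classifiers,*
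$$r_{\rm AUC}\le\left(\tfrac53+O(n^{-1/12})\right)r .$$

**Proof.** The first round gives $L_d=L_{H_1}$, so $d\in P$. The playoff yields the desired inequality up to an additive error.

**Lemma 3.1.** *From $d\in P$ one can compute in polynomial time a matching with stakes that has price $1/4$ and the following property. Whatever the results, $z\in P$, and any ordering $\sigma$ that sorts $z$ satisfies $L_\sigma(S)\le\frac43L_z(S)+O(n^{5/3})$ for all $S$.*

Call item $i$ *misplaced* by $\pi$ if $i\in S$ and $\pi_i>k$, or if $i\notin S$ and $\pi_i<k$. The two kinds are equally numerous, and we let $h_\pi(S)$ count either kind. Then $L_\pi(S)=\sum_{i\text{ misplaced}}|\pi_i-k|$. For a tolerance $M$, define
$$\Phi_\pi(S)=\sum_{i\text{ misplaced}}\big(|\pi_i-k|-M\big)_+ .$$
The next two lemmas convert the additive error into a tolerance and then remove the tolerance.

**Lemma 3.2.** *Suppose that $z\in P$, that $\sigma$ sorts $z$, and that $L_\sigma\le\frac43L_z+s^2$ on all sets, for a positive integer $s$. Then $\Phi_\sigma\le\frac43L_z$ on all sets, with $M=3s$.*

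**Lemma 3.3.** *Let $B>4M$ and $\delta=2M/(B/4-M)$. Suppose that steps 3 and 4 reorder their blocks in any way, leaving respectively $e_3$ and $e_4$ misordered mixed pairs inside their blocks. Then $L_\pi(S)\le(1+\delta)(\Phi_\sigma(S)+e_3+e_4)$.*

Apply these with $s=\Theta(n^{5/6})$ and $n$ large, so that $\delta=O(n^{-1/12})$. A playoff game raises $z(S)$ only when a member of $S$ beats a non-member, so $L_z\le L_d+L_{H_2}$.

By [BBB+08], sorting a round robin by wins, with arbitrary tie-breaking, misorders at most twice as many mixed pairs as the round robin does. Thus $e_t\le2L_{H_t}(S)$ for $t=3,4$. Altogether,
$$L_\pi\le(1+\delta)\left(\tfrac43L_{H_1}+\tfrac43L_{H_2}+2L_{H_3}+2L_{H_4}\right).$$
The four prices are $1$, $1/4$, $2B/n$ and $2B/n$. By Lemma 2.1 the factor is $(1+\delta)(\frac43+\frac13+8B/n)$. ∎

It remains to prove the three lemmas. We first design the playoff for a continuous population.

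Write $X\preceq Y$ for the convex order: the means are equal, and $\mathbf E(x-X)_+\le\mathbf E(x-Y)_+$ for all $x$. This order is preserved by mixing distributions. Also, a convex combination of variables that are each $\preceq Y$ is itself $\preceq Y$. In the next lemma, $V$ is the score of a random item and $T$ is its gain in the playoff.

**Lemma 3.4.** *Let $U$ be uniform on $[0,n]$, and let $V\preceq U$ have finite support. There is a joint distribution of $(V,T,U,R)$ such that $(V,T)$ and $(V,-T)$ have the same law and*
$$V+T=\tfrac34U+\tfrac14R,\qquad R\preceq U,\qquad 2T\preceq U-\tfrac n2 .$$

**Proof.** *At most two atoms.* We treat this case with $U$ uniform on any interval of length $\ell\le n$. Translate the interval to $[-\ell/2,\ell/2]$. If $V=0$, take $T=U/2$ and $R=-U$.

Otherwise $V$ equals $-(1-p)g$ with probability $p$ and $pg$ with probability $1-p$, for some $g>0$ and $0<p<1$. By the convex order, the lower atom is at least the mean of the lowest $p$-fraction of $U$. This gives $g\le\ell/2$. Set
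$$m=\lfloor \ell/(2g)\rfloor,\qquad \lambda=2mg/\ell\in[\tfrac12,1].$$

We now use a coupling from [MWW19]. Divide the interval into $m$ equal cells, and let $f$ rotate each cell cyclically by a fraction $p$ of its length. Take $U'$ uniform and $U=f(-U')$. Then $U$ is uniform, and $\lambda(U+U')/2$ has the law of $V$. Exchange $U$ and $U'$ with probability $1/2$, and put
$$V=\frac{\lambda(U+U')}2,\qquad T=\frac{U-U'}4,\qquad R=(2-2\lambda)(-U)+(2\lambda-1)U' .$$
The identity and the symmetry hold. Both $R$ and $2T$ are convex combinations of uniform variables on $[-\ell/2,\ell/2]$. Such a variable is in turn $\preceq$ the uniform variable on $[-n/2,n/2]$.

*The general case.* The conclusion is preserved under mixtures, so we use the "bi-pooling" decomposition of [KMS21, ABSY23]. Here is a proof of the finite version we need.

The function $G(x)=n\mathbf E(x-V)_+$ is convex and piecewise linear. On $[0,n]$ it lies below $x^2/2$, with equality at both ends. Call the closed interval between two consecutive atoms *slack* if $G$ does not touch the parabola there.

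Suppose two adjacent intervals are slack. Vary the value of $G$ at their common atom, keeping its values at the other atoms fixed. We can move in either direction until an atom disappears or one of the two intervals stops being slack. The law of $V$ is a mixture of the two resulting laws, and both are $\preceq U$. By induction on the number of atoms, and then on the number of slack intervals, we may assume that no two adjacent intervals are slack.

At a touching point $x$ the slopes agree, so $x$ is not an atom and $\Pr[V<x]=x/n$. Between two consecutive touching points, $V$ and $U$ therefore have equal mass, and $V$ has at most two atoms. Subtracting the tangent at the left point shows that the two conditional laws are in convex order. Apply the first case on each such interval and mix. ∎

**Proof of Lemma 3.1.** *A linear program.* Apply Lemma 3.4 to $V=d_I$, where $I$ is a uniform item, drawn independently of the other variables given $V$. Note that $V+T\preceq U$. Round $T$ toward zero to an integer, and round $U$ to the midpoint of its unit cell.

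We obtain a law of $(I,T,U)$ on $[n]\times\{-n,\dots,n\}\times\{\frac12,\dots,n-\frac12\}$. Under it, $I$ and $U$ are uniform, $(I,T)$ has the law of $(I,-T)$, and for $k=0,\dots,n$,
$$n\mathbf E(k-d_I-T)_+\le k^2/2,\tag{2}$$
$$n\mathbf E(T-n/4+k/2)_+\le k^2/4\quad\text{if }k\le n/2,\tag{3}$$
$$n\mathbf E\big(k-4(d_I+T)+3U\big)_+\le k^2/2+6n.\tag{4}$$
Rounding preserves (2) by symmetry and convexity, and (3) by monotonicity. It changes the argument in (4) by at most 6. All these conditions are linear in $O(n^3)$ probabilities, so we can find a law satisfying them in polynomial time.

*The matching.* Divide the score range into bins of length $m=\lceil n^{2/3}\rceil$. For each bin $J$ and integer $j\ge2$, form
$$\big\lfloor\, n\Pr[\,d_I\in J,\ jm\le T<(j+1)m\,]\,\big\rfloor$$
pairs of items with scores in $J$, each with stake $w=(j-1)m$. By the symmetry of $T$, each bin has enough items for all its pairs to be disjoint. Give each game its own *share*, of probability $1/n$, of the event in brackets. The shares are disjoint, and $T\ge w+m$ on the share of a game of stake $w$.

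*The price.* We may assume $k\le n/2$. At most $k$ games are mixed. With $x=n/4-k/2$, their total stake is at most $kx+n\mathbf E(T-x)_+$. By (3), this is at most $k(n-k)/4$.

*Membership in $P$.* The symmetry of $T$ gives
$$n\mathbf E(k-d_I-T)_+=G_d(k)+n\mathbf E\big(T-|k-d_I|\big)_+ .$$
Consider a game of stake $w$ in bin $J$, with loser $a$ and winner $b$. Let $\langle\cdot\rangle$ denote clipping to $[0,w]$. The game changes $G(k)$ by
$$\langle w+k-d_a\rangle+\langle w-k+d_b\rangle-w .$$
This is at most the smaller of the two clipped terms, hence at most $(w+m-|k-x|)_+$ for every $x\in J$. On the game's share it is therefore at most $(T-|k-d_I|)_+$. Summing over the games and using (2) gives $G_z(k)\le k^2/2$. The total score is unchanged, so $z\in P$.

*The inequality.* Couple a uniform item $K$ with $(I,T,U)$ as follows. On a game's share, $K$ is the winner. On the mirror image of that share under $T\mapsto-T$, it is the loser. The remaining probability in each bin is divided equally among the unpaired items of that bin.

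Then $|z_K-d_I-T|\le3m$, except on the probability lost to the floors. That probability is at most $2/n$ for each of the $O(n^2/m^2)$ choices of $(J,j)$, and there the difference is $O(n)$. Hence
$$n\mathbf E|z_K-d_I-T|=O(nm+n^3/m^2)=O(n^{5/3}).$$
Among all couplings of two given laws, the monotone coupling minimizes the expectation of any convex function of the difference. The monotone coupling of $z_K$ and $U$ is $(z_K,\sigma_K)$. So (4) gives
$$\sum_i(k-4z_i+3\sigma_i)_+\le k^2/2+O(n^{5/3}).$$
Keeping only the terms with $i\in S$ and dropping the positive parts yields $3L_\sigma(S)-4L_z(S)\le O(n^{5/3})$. ∎

**Proof of Lemma 3.2.** Put $q_i=\frac43z_i-\sigma_i$ and
$$f(S)=L_\sigma(S)-\tfrac43L_z(S)=k^2/6-q(S).$$
If $f(S)\le0$ there is nothing to prove. If $h_\sigma(S)\ge s$, then
$$L_\sigma(S)-\Phi_\sigma(S)\ge2\left(\tfrac12+\tfrac32+\dots+(s-\tfrac12)\right)=s^2,$$
which also suffices. So assume $f(S)>0$ and $h_\sigma(S)<s$.

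Adding a set $A$ of $s$ items to $S$ increases $f$ by $\sum_{i\in A}(k/3-q_i)+s^2/6$. Since $f\le s^2$ everywhere, fewer than $s$ items outside $S$ have $q_i\le k/3-s$. Fewer than $s$ members of $S$ lie above position $k$. So fewer than $2s$ items above position $k$ have $q_i\le k/3-s$.

Let $\sigma_i>k+3s$. Among the $2s$ items at positions $\sigma_i,\sigma_i-1,\dots,\sigma_i-2s+1$, some item $j$ has $q_j>k/3-s$. Since $z_i\ge z_j$,
$$\tfrac43(z_i-k)\ge q_j+\sigma_j-\tfrac43k\ge\sigma_i-k-3s .$$
Removing items from $S$ shows in the same way that $\frac43(k-z_i)\ge k-\sigma_i-3s$ whenever $\sigma_i<k-3s$. Finally,
$$L_z(S)=\Big(\frac{k^2}2-G_z(k)\Big)+\sum_{i\in S}(z_i-k)_++\sum_{i\notin S}(k-z_i)_+ .$$
The first term is nonnegative because $z\in P$. The two sums total at least $\frac34\Phi_\sigma(S)$. ∎

**Proof of Lemma 3.3.** For an ordering $\rho$, define
$$\varphi_\rho(x)=\begin{cases}|\{i\in S:\rho_i>x\}|&x\ge k,\\ |\{i\notin S:\rho_i<x\}|&x<k.\end{cases}$$
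This function is at most $h_\rho(S)$ and is nonincreasing as $x$ moves away from $k$. Moreover, $L_\rho=\int\varphi_\rho$ and $\Phi_\rho=\int_{|x-k|>M}\varphi_\rho$.

Consider one step. It turns $\rho$ into $\rho'$ and leaves $e$ misordered pairs inside its blocks. Let $\rho^\circ$ be the result of sorting each block perfectly. Then $\varphi_{\rho^\circ}\le\min(\varphi_\rho,\varphi_{\rho'})$ pointwise, and $L_{\rho'}=L_{\rho^\circ}+e$. Therefore
$$L_{\rho'}\le L_\rho+e,\qquad \Phi_{\rho'}\le\Phi_\rho+e.\tag{5}$$

In at least one of the two steps, $k$ lies in a block $[a,b]$ at distance at least $B/4$ from both ends. (Blocks may extend beyond $[0,n]$.) Under $\rho^\circ$, the misplaced items of this block are all on one side of $k$. Counting the misplaced items on the other side gives
$$h_{\rho^\circ}(S)\le\max\{\varphi_\rho(a),\varphi_\rho(b)\}\le\frac{\Phi_\rho}{B/4-M}.$$
So in this step
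$$L_{\rho'}\le\Phi_\rho+2Mh_{\rho^\circ}(S)+e\le(1+\delta)\Phi_\rho+e .$$
Apply (5) to the other step. ∎

## 4 The Limits of Determinism

Call a round *flat* if any two of its games that share an item have the same stake. Round robins, matchings and all other rounds used in this paper are flat.

**Theorem 2.** *Consider deterministic reductions with factor $\alpha$, with any number of rounds and unlimited computation. As $n\to\infty$:*

*(a) If all rounds are flat, then $\alpha\ge\frac32-o(1)$.*

*(b) In general, $\alpha\ge1+\frac1{1+\sqrt{14}}-o(1)\ge1.21-o(1)$.*

**Proof.** Assume $\alpha\le2$. Let $H$ consist of all games played, and let $\nu_i$ be the stake won by item $i$ minus the stake it lost. Adding (1) for $S$ and for $S^c$ gives the left inequality in
$$k(n-k)\le\mathrm{cut}_H(S)\le\alpha k(n-k).\tag{6}$$
We also have $2L_H(S)=\mathrm{cut}_H(S)+\nu(S)$. Applying (1) to the set $S_k$ of the top $k$ items of the output gives
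$$\nu(S_k)\ge(2-\alpha)k(n-k).\tag{7}$$
So a small factor requires large imbalances $\nu_i$. We show that (6) prevents the reduction from forcing them.

**(a)** Let $x_{it}$ be the common stake of the games of $i$ in round $t$ if their number is odd, and 0 otherwise. Every graph has an orientation in which in-degree and out-degree differ by at most one at each vertex. In each round the adversary takes such an orientation and reverses all of it with probability $1/2$. Given the past, $\nu_i$ then moves by $\pm x_{it}$ with equal probabilities. Put $X_i=\sum_tx_{it}$ and $x_i^*=\max_tx_{it}$, and let $W$ be the total stake of all games.

*The imbalances are small.* We claim that
$$2\,\mathbf E|\nu_i|\le\mathbf E[X_i+x_i^*].\tag{8}$$
Let $u$ be the current value of $|\nu_i|$, let $s$ be the largest step so far, and put $F=u+(u-s)_+$. Consider a step of size $x$.

- If $x\le u$, the new value of $u$ is $u\pm x$, and the expectation of $F$ rises by at most $x/2$.
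- If $x>u$, the new value of $u$ is $x\pm u$ and the new $s$ is at least $x$. The new expectation is then at most $x+u/2\le F+x$.

So at the end $\mathbf EF\le\mathbf EX_i$. Since $2u\le F+s$, this proves (8).

*Every step enlarges a cut.* Take a maximum cut of the games of round $t$. At item $i$, the cut stake is at least the uncut stake. By flatness and parity, it is larger by at least $x_{it}$. The cut therefore carries at least half the round's stake plus $\frac14\sum_ix_{it}$. It carries at most $\alpha_tn^2/4$. Summing over the rounds,
$$\alpha n^2\ge2W+\sum_iX_i.\tag{9}$$

*The largest steps can be left uncut.* Let each item choose its game of highest stake, breaking ties by a fixed order on the games. The chosen games form a forest of total stake at least $\frac12\sum_ix_i^*$.

Fix $\epsilon>0$. Delete the edges of stake below $\epsilon n$, losing at most $\epsilon n^2$. By (6) each item has total stake at most $2n$, so the remaining degrees are at most $2/\epsilon$. Root the trees, group the edges by depth modulo $\lceil1/\epsilon\rceil$, and delete the lightest group. This loses at most $\epsilon W\le\epsilon n^2$ and leaves components of size at most some $C=C(\epsilon)$.

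Put each component into $S$ independently with probability $1/2$. The remaining forest edges are never cut, and every other game is cut with probability at most $1/2$. Also $\mathbf E\,k(n-k)\ge n(n-C)/4$. The left inequality in (6) gives
$$2W\ge n^2-Cn+\sum_ix_i^*-4\epsilon n^2.\tag{10}$$

Since $\nu$ sums to zero, (7) with $k=\lfloor n/2\rfloor$ gives $2\|\nu\|_1\ge(2-\alpha)n^2-2$. Combining this with (8), (9) and (10),
$$(2-\alpha)n^2-2\le\mathbf E\sum_i(X_i+x_i^*)\le(\alpha-1)n^2+Cn+4\epsilon n^2 .$$
Let $n\to\infty$ and then $\epsilon\to0$.

**(b)** Put $\beta=\alpha-1$, and let $w_{ij}$ be the total stake played between $i$ and $j$. The adversary takes the games one at a time and awards each to the player with the smaller current $\nu_i$. A game of stake $w$ then raises $\|\nu\|_2^2$ by at most $2w^2$.

Summing (7) over $k$ gives $\sum_i\nu_i(\pi_i-n/2)\ge(1-\beta)(n^3-n)/6$. Also $\sum_i(\pi_i-n/2)^2=(n^3-n)/12$. By Cauchy–Schwarz,
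$$(1-\beta)^2\,\frac{n^3-n}3\le\|\nu\|_2^2\le2\sum_{i<j}w_{ij}^2.\tag{11}$$

Let $a_{ij}=w_{ij}-1$ for $i\ne j$, and $a_{ii}=0$. By (6), the cut function $E$ of $a$ satisfies $0\le E(S)\le\beta k(n-k)$. Take any set $Y$ of $m$ items. Split it into parts $A$ and $A'$, and give its items signs $\xi_i$, which split the parts further into $A_\pm$ and $A'_\pm$. Then
$$2\sum_{i\in A,\,j\in A'}a_{ij}\xi_i\xi_j=E(A_+\cup A'_-)+E(A_-\cup A'_+)-E(A_+\cup A'_+)-E(A_-\cup A'_-).$$
The first two sets partition $Y$, so by concavity the right side is at most $\beta m(n-m/2)$.

Choose the split and the signs on $A$ uniformly at random, and then choose the signs on $A'$ to maximize the left side. The variable $\xi_iI(i\in A)$ is distributed as the average of two independent signs. Khintchine's inequality $\mathbf E|\sum_i\pm b_i|\ge\|b\|_2/\sqrt2$ [Sza76] shows that the left side has expectation at least
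$$\tfrac12\sum_{j\in Y}\Big(\sum_{i\in Y}a_{ij}^2\Big)^{1/2}.$$
So some $j\in Y$ has $\sum_{i\in Y}a_{ij}^2\le4\beta^2(n-m/2)^2$.

Starting from $Y=[n]$ and deleting such items one at a time gives $\sum_{i<j}a_{ij}^2\le\frac73\beta^2n^3$. Hence $\sum_{i<j}w_{ij}^2\le\frac73\beta^2n^3+o(n^3)$. Now (11) yields $(1-\beta)^2\le14\beta^2+o(1)$. ∎

## 5 Doing Without the Round Robin

**Theorem 3.** *For every $\epsilon\in(0,1)$ and all sufficiently large $n$, there is a deterministic polynomial-time reduction with factor at most $5/3+\epsilon$. It uses $O(\log n)$ flat rounds and $O(\epsilon^{-2}n\log^3n)$ games.*

**Proof.** *Sorting networks.* Take a sorting network of depth $\Delta=O(\log n)$ [AKS83], and play each layer as a round with unit stakes. On the pattern of labels, every game except a wrongly decided mixed one acts as a true comparator. A true comparator does not increase the Hamming distance between two binary patterns, and a wrong game increases it by at most 2. Comparing with the error-free run, the games $N$ and the output $\rho$ satisfy
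$$h_\rho(S)\le L_N(S).\tag{12}$$

Use such networks inside the blocks of steps 3 and 4. By (12), each wrong game accounts for at most $B$ misordered pairs in its block. These steps therefore add $O(B\Delta/n)=o(1)$ to the factor. It remains to replace step 1 by rounds of total price $1+O(\epsilon)$ that produce some $d\in P$ with $L_d\le\sum_tL_{H_t}$.

*A sparse round.* First play a network $N$ on all items, obtaining $\rho$. Identify the items with $\mathbb Z_n$ in this order. Put $\gamma=\epsilon/\Delta$ and $w=\lfloor c\gamma^2n/\log n\rfloor$ for a small constant $c>0$. We choose a symmetric set $C\subseteq\mathbb Z_n\setminus\{0\}$ so that the function $a(x)=wI(x\in C)-1$, with $a(0)=0$, has two properties:

- its sum over every cyclic interval is at most $\gamma n$ in absolute value;
- each sum $\sum_xa(x)e^{2\pi\mathrm i jx/n}$ is at most $\gamma n$ in absolute value.

If each pair $\{x,-x\}$ is included independently with probability $1/w$, these $O(n^2)$ conditions hold by Bernstein's inequality and a union bound. The method of pessimistic estimators [Rag88] finds such a set deterministically.

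Let $H$ be the round in which $i$ plays $j$ at stake $w$ whenever $i-j\in C$. It has $O(\gamma^{-2}n\log n)$ games. The matrix $A_{ij}=a(i-j)$ has norm at most $\gamma n$, so its Laplacian has norm at most $2\gamma n$. Hence price $1+2\gamma$ suffices for $H$.

Let $H^\rho$ be the same games decided according to $\rho$. Then $L_{H^\rho}(S)-L_\rho(S)$ is the sum of $A$ over the mixed pairs that $\rho$ misorders. Let $X$ and $Y$ be the misplaced items above and below $k$, each set of size $h$. The sum consists of one interval sum for each misplaced item, taken over the positions between that item and $k$, plus
$$\mathbf 1_X^{\top}A\mathbf 1_Y-\tfrac12\mathbf 1_X^{\top}A\mathbf 1_X-\tfrac12\mathbf 1_Y^{\top}A\mathbf 1_Y .$$
Its absolute value is therefore at most $4\gamma nh$, which by (12) is at most $4\gamma nL_N(S)$.

*The scores.* Let $v_i$ be $\rho_i$, plus the stake that $i$ wins in $H$, minus the stake that it wins in $H^\rho$. Then $L_v=L_\rho+L_H-L_{H^\rho}$, so $|L_v-L_H|\le4\gamma nL_N$.

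The function $F(S)=v(S)+4\gamma nL_N(S)$ is submodular, because $L_N$ is a directed cut function. It dominates the supermodular function $|S|^2/2$, with equality at $\emptyset$ and $[n]$. Frank's separation theorem [Fra82] states that a modular function lies between any such pair, and one can be found in polynomial time. So there is a vector $d$ with $|S|^2/2\le d(S)\le F(S)$ for all $S$. Thus
$$d\in P,\qquad L_d\le L_H+8\gamma nL_N .$$
After scaling the stakes of $N$ by $8\gamma n$, the total price is at most $1+2\gamma+16\gamma\Delta\le1+18\epsilon$. Continue as in Theorem 1 and rescale $\epsilon$. ∎

## 6 Comparison with Previous Work

The best previous deterministic factor was 2, with $\binom n2$ classifier calls [Anon, BBB+08]. Lemma 2.1 is the additivity of pairwise regrets from that work, applied to adaptively chosen games.

The lower bound of 2 in [AM08] charges the classifier equally on all pairs. Theorem 1 is consistent with it because our induced binary problem is different: part of the same importance budget moves to the pairs on which the ordering will rely. The 3-cycle example persists for every $n$ when padded with transitively ordered items, so the gain does not come merely from taking $n$ large.

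QuickSort [AM08] remains better when a bound in expectation over the algorithm's coins is enough. Inequality (1) holds on every run, for all labelings at once, even when the results react to the schedule. Theorem 2 shows that adaptive training cannot fully replace those coins.

Training each round on the games produced by earlier rounds is the idea behind the filter trees and error-correcting tournaments of [BLR09]. Those reductions select a single winner, for multiclass classification. Ailon [Ail12] uses a current ordering to guide a small sample of comparisons, in a randomized algorithm for a different objective. The sparse round of Section 5 is in the same spirit, and its graph is a random Cayley expander in the sense of [AR94]. The Hamming argument for (12) is standard for faulty sorting networks.

Lemma 3.4 builds on bi-pooling [KMS21, ABSY23] and on the two-atom coupling of Mao, Wang and Wang [MWW19]. They also prove that a two-atom law with the right mean is a sum of two standard uniform variables only when its gap is the reciprocal of an integer. This is why a symmetric playoff cannot always send items exactly to their final positions, as it did in the introduction.

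## 7 Discussion

The factor 2 belongs to uniform training on the round robin, and deterministic reductions can do better. For flat rounds, the best asymptotic factor lies between $3/2$ and $5/3$. We have not determined it, and we do not know whether the bound $3/2$ extends to rounds with arbitrary stakes.

In our construction the gap comes from rounding $\ell/(2g)$ to an integer in Lemma 3.4. A better playoff for populations with just two score levels is therefore the natural route to a smaller constant. The lower-order term in Theorem 1 decays slowly, and the best factor for small $n$ is also open.
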